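\documentclass[11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Exact uniform limit theorems under truncation]{Necessary and sufficient conditions for uniform limit theorems under random truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Left truncation, Lynden-Bell estimator, Glivenko--Cantelli class, Donsker class, rate of convergence}

\begin{abstract}
We characterize the classes of functions $\varphi$ over which the Lynden-Bell estimator obeys uniform limit theorems. The distribution $F$ of interest and the truncating distribution $G$ are subject only to identifiability. The uniform law of large numbers (LLN) holds exactly for the $F$-Glivenko--Cantelli classes. The uniform central limit theorem (CLT) holds exactly when the functions $(\varphi-\int\varphi\,dF)/G$ form a Donsker class for the law of the observed variable. More generally, the estimator has the same uniform rate as an i.i.d.\ average weighted by the true $1/G$, and at rates slower than $n^{-1/2}$ the two are asymptotically equivalent. This gives the non-Gaussian limit law of the Kolmogorov distance in a family of models with $\int dF/G=\infty$.
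\end{abstract}
\maketitle

\section{Introduction and Preliminaries}

The LLN and the CLT are often needed for many functions at once. Let $\mathbb P_n$ be the empirical measure of an i.i.d.\ sample from $\mathbb P$. A class $\cF$ is \emph{$\mathbb P$-Glivenko--Cantelli} if $\mathbb P_n-\mathbb P\to0$ uniformly on $\cF$ (outer) almost surely. It is \emph{$\mathbb P$-Donsker} if $\sqrt n(\mathbb P_n-\mathbb P)$ converges in law to a tight limit in the space $\ell^\infty(\cF)$ of bounded functions on $\cF$. Bracketing conditions, such as that of Ossiander \cite{Oss}, are sufficient for these properties but not necessary. We ask which classes have the corresponding properties when the sample is truncated.

In the random left truncation model, $Y$ and $T$ are independent with distribution functions $F$ and $G$, and the pair is recorded only if $T\le Y$. This has probability $\alpha=\int G\,dF>0$. The recorded pairs $(Y_i,T_i)$ are i.i.d., and $Y_i$ has law $dF^*=\alpha^{-1}G\,dF$. Let $F_n^*$ be the empirical law of $Y_1,\dots,Y_n$. The estimator of Lynden-Bell \cite{LB} is the probability distribution $F_n$ given by
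\[
1-F_n(y)=\prod_{z\le y}\Big(1-\frac{F_n^*\{z\}}{C_n(z)}\Big),\qquad C_n(z)=\frac1n\sum_{i=1}^n1\{T_i\le z\le Y_i\},
\]
where $z$ runs over the distinct values of the $Y_i$. We study the process
\[
W_n(\varphi)=\int\varphi\,d(F_n-F),\qquad\varphi\in\cF .
\]

Woodroofe \cite{Wo} obtained a Gaussian limit for $\sqrt n(F_n-F)$ when $\int dF/G<\infty$, and showed that convergence may fail otherwise. He and Yang \cite{HY1} proved the strong law for a single $\varphi$. S\'anchez Sellero, Gonz\'alez Manteiga and Van Keilegom \cite{SGV} gave a uniform i.i.d.\ representation over VC classes under strong moment conditions. Stute and Wang \cite{SW} proved the CLT for a single $\varphi$ when $\int(1+\varphi^2)/G\,dF<\infty$. They also indicated, without details, a uniform representation when an envelope of the class satisfies this condition. Fakoor and Zamini \cite{FZ} gave a uniform LLN for continuous $F,G$ and classes with finite $L^1(F)$ bracketing numbers. Their main theorem is a uniform CLT for classes with a finite $L^2(F)$ bracketing integral. It requires that $F$ be continuous and that the left endpoints of the supports satisfy $a_G<a_F$.

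Theorems \ref{lln} and \ref{clt} below replace these hypotheses by necessary and sufficient conditions. We assume no entropy bound, no continuity, no separation of the endpoints and no moment of the envelope, and we allow $\int dF/G=\infty$. Theorem \ref{rates} covers the classes for which the CLT fails. It reduces their rates and limit laws to those of sums of i.i.d.\ processes.

Some ingredients are known. The inverse probability form of $F_n$ goes back at least to He and Yang \cite{HY2}, and martingale methods and time reversal in this model to Keiding and Gill \cite{KG}. Convergence in probability of the normalized weights on half-lines appears in \cite{EL}. For known $G$ the model is one of biased sampling, as in Gill, Vardi and Wellner \cite{GVW}. Our proofs rest on two further facts. The relative error of the weights always satisfies a CLT in $L^2(F^*)$ (Proposition \ref{hilbert}), and it is negligible as a multiplier of an arbitrary empirical process (Lemma \ref{mult} and Proposition \ref{key}).

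The following assumption is in force throughout.

\medskip
\noindent\textbf{Assumption A.} $G>0$ $F$-almost everywhere, $\cF\subset L^1(F)$, and the functions $\bar\varphi=\varphi-\int\varphi\,dF$, $\varphi\in\cF$, have a finite measurable envelope.
\medskip

The first part is identifiability. If it fails, replace $F$ by $F(\,\cdot\mid G>0)$, which does not change the law of the data. The envelope makes the paths of $W_n$ bounded.

\begin{definition}
Put $h_\varphi=\alpha\bar\varphi/G$ (zero where $G=0$), $\cH=\{h_\varphi:\varphi\in\cF\}$ and
\[
S_n(\varphi)=\sum_{i=1}^nh_\varphi(Y_i).
\]
The summands have mean zero. Let $H$ be the least measurable envelope of $\cH$, and let $M_n=\max_{i\le n}H(Y_i)$.
\end{definition}

\begin{definition}
For a process indexed by a class of functions, $\|\cdot\|$ is the measurable cover of its supremum norm. Convergence in law is understood as in \cite{VW}. The symbols $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to $L^p(F^*)$ for $p=1,2$, and $\|\cdot\|_\infty$ is the supremum norm on $\R$. The letter $K$ denotes finite constants that may change from line to line.
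\end{definition}

We use a particular construction of the sample. Let $\gamma$ be the $F$-essential supremum of $G$, and set
\begin{equation}\label{constr}
x(y)=\log\frac{\gamma}{G(y)},\qquad X_i=x(Y_i),\qquad T_i=G^{-1}(\gamma e^{-D_i}).
\end{equation}
Here $G^{-1}$ is the quantile function, and the $D_i-X_i$ are i.i.d.\ standard exponential variables independent of the $Y_i$. Then $P(T_i\le t\mid Y_i)=\min\{1,G(t)/G(Y_i)\}$, as required. Borel maps between Polish spaces preserve measurable covers, so nothing is lost by this choice.

Let $\eps=(\eps_1,\dots,\eps_n)$ be independent random signs, independent of the data. For a class $\cG$ with a finite measurable envelope, define
\[
\rho(a)=\Big\|\sum_{i=1}^na_ig(Y_i)\Big\|,\qquad a\in\mathbb Q^n,
\]
the supremum being over $g\in\cG$. Outside a null set, $\rho$ extends to a seminorm on $\R^n$. The formula remains true for measurable random $a$: this is clear for $\mathbb Q^n$-valued $a$ and follows in general by approximation. We can therefore condition on the data without any measurability assumption on $\cG$. The following standard facts hold for any sampling law. Products of vectors are taken coordinatewise.

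\begin{enumerate}
\item[(F1)] \emph{Symmetrization} \cite[Lemmas 2.3.1, 2.3.6]{VW}. For $p\ge1$,
\[
E\Big\|\sum_i(g(Y_i)-Eg(Y_i))\Big\|^p\le2^pE\rho(\eps)^p .
\]
For centred classes, $E\rho(\eps)\le2E\|\sum_ig(Y_i)\|$.
\item[(F2)] \emph{Contraction, L\'evy and sub-Gaussian inequalities} \cite[Chapters 2, 4]{LT}. For a fixed seminorm $\rho$, $p\ge1$ and a universal $K$,
\begin{gather*}
E\rho(a\eps)^p\le\max_i|a_i|^p\,E\rho(\eps)^p,\\
P\big(\max_k\rho(\eps1_{\{1,\dots,k\}})>t\big)\le2P(\rho(\eps)>t),\\
P\big(\rho(\eps)>t(E\rho(\eps)^2)^{1/2}\big)\le2e^{-t^2/K}.
\end{gather*}
\item[(F3)] \emph{Hoffmann-J{\o}rgensen's inequality} \cite[Proposition A.1.5]{VW}. There are universal constants $\eta_0\in(0,1/10)$ and $K$ such that $E\rho(\eps)^2\le Kq^2$ whenever $|g|\le q$ for all $g\in\cG$ and $P(\rho(\eps)>q)\le4\eta_0$.
\item[(F4)] \cite[Sections 2.3, 2.4]{VW}. A centred class is Glivenko--Cantelli if and only if it has an integrable envelope and $E\rho(\eps)=o(n)$. It is Donsker if and only if it is a totally bounded subset of $L^2$ and $\lim_{\delta\downarrow0}\limsup_nn^{-1/2}E\rho_\delta(\eps)=0$. Here $\rho_\delta$ is the seminorm of the class of differences $g_1-g_2$ of $L^2$ norm less than $\delta$.
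\end{enumerate}
Conditioning on the signs also gives
\begin{equation}\label{split}
P(\rho(\eps)>2q)\le2\max_{k\le n}P\Big(\Big\|\sum_{i\le k}g(Y_i)\Big\|>q\Big).
\end{equation}

Section 2 states the theorems and derives them from three propositions, which are proved in Section 3.

\section{Main results}

\subsection{Uniform LLN}

\begin{theorem}\label{lln}
Under Assumption A, $\|W_n\|\to0$ a.s.\ if and only if $\cF$ is $F$-Glivenko--Cantelli.
\end{theorem}

The proof uses a description of the weights of $F_n$ and two lemmas.

\begin{proposition}\label{weights}
There are random functions $u_n$, defined in \eqref{defu}, and random numbers $\kappa_n$ such that almost surely $\|u_n\|_\infty\to0$, $\kappa_n\to1$ and, for all large $n$,
\[
F_n=\frac{\kappa_n}{n}\sum_{i=1}^n(1+u_n(Y_i))\frac{\alpha}{G(Y_i)}\,\delta_{Y_i}.
\]
\end{proposition}

Since $W_n(\varphi)=\int\bar\varphi\,dF_n$, it follows that almost surely, for all large $n$,
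\begin{equation}\label{basic}
nW_n=\kappa_n(S_n+Q_n),\qquad Q_n(\varphi)=\sum_{i=1}^nu_n(Y_i)h_\varphi(Y_i).
\end{equation}

\begin{lemma}\label{thin}
Let $\cG$ have a finite measurable envelope $\Phi$, and let $Y_i'$ be i.i.d.\ with law $F$. Put
\[
A_n=E\Big\|\sum_{i\le n}\eps_ig(Y_i')\Big\|,\qquad \tilde A_n=E\Big\|\sum_{i\le n}\eps_i\frac{g(Y_i)}{G(Y_i)}\Big\|.
\]
For $\theta>0$, $n\ge4$ and $N=n\lceil2/\alpha\rceil$,
\[
A_n\le\tilde A_n\le\frac2\theta A_N+2N\int_{\{G<\theta\}}\Phi\,dF.
\]
\end{lemma}

\begin{proof}
For any $N$, take $N$ untruncated pairs $(Y_i',T_i')$. Let $\rho$ be the seminorm built on the $Y_i'$, and let $\omega_i=1\{T_i'\le Y_i'\}/G(Y_i')$. Conditioning on the indicators gives $E\rho(\eps\omega)=E\tilde A_B$, where $B$ is binomial $(N,\alpha)$. We have $E(\omega_i\mid Y_i')=1$, and $\tilde A_n$ is nondecreasing in $n$. Jensen's inequality therefore gives $A_N\le E\tilde A_B\le\tilde A_N$.

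Next use contraction on the indices with $G(Y_i')\ge\theta$ and the triangle inequality on the others. This gives $E\tilde A_B\le A_N/\theta+N\int_{\{G<\theta\}}\Phi\,dF$. For the stated $N$, Chebyshev's inequality gives $P(B\ge n)\ge1/2$, so $\tilde A_n\le2E\tilde A_B$.
\end{proof}

The next lemma is a weak form of a result of Kesten; see \cite{Ke,Er}. We include a proof.

\begin{lemma}\label{kesten}
Let $H_i\ge0$ be finite i.i.d.\ variables with infinite mean. With probability at least $1/2$, $H_n\ge\max(n,\sum_{i<n}H_i)$ infinitely often.
\end{lemma}

\begin{proof}
Let $\psi(a)=E\min(H_1,a)$. Both $\psi(a)$ and $a/\psi(a)$ are continuous and nondecreasing, and tend to infinity. The variables $\min(H_1,a)/\psi(a)$ have mean one, tend to zero as $a\to\infty$, and are dominated by $H_1/\psi(H_1)$, with $0/0=0$. Hence $E[H_1/\psi(H_1)]=\infty$.

For large $n$ choose $a_n$ with $a_n=2n\psi(a_n)$. Then $a_n\ge n$ eventually and $\sum_nP(H_1\ge a_n)=\infty$. Markov's inequality, applied to the variables truncated at $a_n$, gives $P(\sum_{i<n}H_i<a_n)\ge1/2$. Decomposing according to the last $n\in[j,k]$ with $H_n\ge a_n$, we get
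\[
P\Big(\bigcup_{n=j}^k\Big\{H_n\ge a_n>\sum_{i<n}H_i\Big\}\Big)\ge\frac12P\Big(\bigcup_{n=j}^k\{H_n\ge a_n\}\Big).
\]
The right side tends to $1/2$ as $k\to\infty$. Now let $j\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lln}}]
The least measurable envelope of $\{\bar\varphi\}$ is $F$-a.e.\ equal to $\Phi=GH/\alpha$, and $\int\Phi\,dF=\int H\,dF^*$.

Suppose this integral is finite. By Lemma \ref{thin} and (F4), $\cF$ is $F$-Glivenko--Cantelli if and only if $\|S_n\|=o(n)$ a.s. Also $\|Q_n\|\le\|u_n\|_\infty\sum_{i\le n}H(Y_i)=o(n)$ a.s. The equivalence follows from \eqref{basic}.

Suppose the integral is infinite. Then $\cF$ is not $F$-Glivenko--Cantelli. Subtracting \eqref{basic} for $n-1$ from \eqref{basic} for $n$ gives, almost surely,
\[
n\|W_n\|+(n-1)\|W_{n-1}\|\ge(1-o(1))H(Y_n)-o(1)\sum_{i<n}H(Y_i).
\]
By Lemma \ref{kesten}, $\|W_n\|$ fails to tend to zero with probability at least $1/2$.
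\end{proof}

\subsection{Uniform CLT and slower rates}

For $0<v<\gamma$ write $\Psi_\varphi(v)=\int_{\{G\le v\}}\bar\varphi\,dF$.

\begin{theorem}\label{clt}
Under Assumption A, $\sqrt n\,W_n$ converges in law in $\ell^\infty(\cF)$ to a tight limit if and only if $\cH$ is $F^*$-Donsker. The limit is then a centred Gaussian process with covariance
\begin{equation}\label{cov}
\Sigma(\varphi_1,\varphi_2)=\alpha\int\frac{\bar\varphi_1\bar\varphi_2}{G}\,dF+\alpha\int_0^\gamma\frac{\Psi_{\varphi_1}(v)\Psi_{\varphi_2}(v)}{v^2\,F\{G>v\}}\,dv .
\end{equation}
\end{theorem}

\begin{theorem}\label{rates}
Let Assumption A hold, and let $b_n$ be nondecreasing with $\inf_nb_n/\sqrt n>0$.
\begin{enumerate}
\item[(a)] $\|nW_n\|=O_P(b_n)$ if and only if $\|S_n\|=O_P(b_n)$.
\item[(b)] If these conditions hold and $b_n/\sqrt n\to\infty$, then
\[
\|nW_n-S_n\|=o_P(b_n).
\]
\end{enumerate}
In particular, when $b_n/\sqrt n\to\infty$, the process $nW_n/b_n$ converges in law in $\ell^\infty(\cF)$ if and only if $S_n/b_n$ does, and the limits agree.
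\end{theorem}

Thus ignorance of $G$ costs the second term of \eqref{cov} at the rate $n^{-1/2}$, and costs nothing to first order at slower rates. We need two more propositions.

\begin{proposition}\label{hilbert}
There are i.i.d.\ centred random elements $\xi_i=\xi(Y_i,D_i)$ of $L^2(F^*)$ with $E\|\xi_1\|_2^2<\infty$ such that
\[
\|\sqrt n\,u_n-\Xi_n\|_2=o_P(1),\qquad\text{where }\ \Xi_n=n^{-1/2}\sum_{i=1}^n\xi_i .
\]
For $h_\varphi\in L^2(F^*)$, the variables $h_\varphi(Y_1)+\langle h_\varphi,\xi_1\rangle$ have covariance \eqref{cov}.
\end{proposition}

\begin{proposition}\label{key}
Let $\pi_n(q)=\max_{k\le n}P(\|S_k\|>q)$. Then
\begin{equation}\label{max}
P(M_n>2q)\le4\pi_n(q).
\end{equation}
Let $n\to\infty$ along a subsequence on which $\pi_n(q_n)\le\eta_0$.
\begin{enumerate}
\item[(i)] If $q_n/\sqrt n\to\infty$, then $\|Q_n\|=o_P(q_n+M_n)$.
\item[(ii)] If $q_n/\sqrt n$ is a positive constant, then $\cH$ is bounded in $L^2(F^*)$ and
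\[
\|Q_n(\varphi)-\sqrt n\langle h_\varphi,\Xi_n\rangle\|=o_P(q_n+M_n).
\]
\end{enumerate}
\end{proposition}

\begin{proof}[\textbf{Proof of Theorem \ref{rates}}]
Suppose $\|S_n\|=O_P(b_n)$. As $b_n$ is nondecreasing, $\sup_n\pi_n(\lambda b_n)\to0$ when $\lambda\to\infty$. Hence $M_n=O_P(b_n)$, and $\pi_n(\lambda b_n)\le\eta_0$ for a fixed large $\lambda$. Proposition \ref{key}(i) and \eqref{basic} give the conclusion of (b).

For general $b_n$, every subsequence has a further subsequence on which $b_n/\sqrt n$ tends to infinity or is bounded. In the first case use (i). In the second use (ii), with $q_n$ a large multiple of $\sqrt n$. Either way $\|Q_n\|=O_P(b_n)$, so $\|nW_n\|=O_P(b_n)$.

Conversely, suppose $\|nW_n\|=O_P(b_n)$. Fix $\eta\in(0,\eta_0]$ and let
\[
q_n=\inf\{q\ge0:P(\|S_n\|>q)\le\eta\}.
\]
We must show that $q_n/b_n$ is bounded. If it is not, restrict $n$ to a subsequence on which $q_n/b_n=\max_{k\le n}q_k/b_k\to\infty$. There $q_k\le q_n$ for all $k\le n$, so $\pi_n(q_n)\le\eta$. Also $q_n/\sqrt n\to\infty$. By \eqref{basic} and Proposition \ref{key}(i),
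\begin{equation}\label{small}
\|S_n\|=o_P(q_n+M_n).
\end{equation}
For $i\le n$ consider the disjoint events
\[
\Omega_i=\Big\{H(Y_i)>2q_n,\ \max_{j\ne i}H(Y_j)\le2q_n,\ \Big\|\sum_{j\ne i}h_\varphi(Y_j)\Big\|\le q_n\Big\}.
\]
By independence and \eqref{max}, $P(\Omega_i)\ge(1-5\eta)F^*\{H>2q_n\}$. On $\Omega_i$ we have $\|S_n\|\ge M_n-q_n\ge(q_n+M_n)/3$. So \eqref{small} forces $nF^*\{H>2q_n\}\to0$, and hence $P(M_n>2q_n)\to0$. Now \eqref{small} gives $\|S_n\|=o_P(q_n)$. This contradicts $P(\|S_n\|>q_n/2)>\eta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{clt}}]
By Theorem \ref{rates}(a), either condition implies $\|S_n\|=O_P(\sqrt n)$. As in the previous proof, $M_n=O_P(\sqrt n)$ and Proposition \ref{key}(ii) applies. With \eqref{basic} it gives
\begin{equation}\label{lin}
\big\|\sqrt n\,W_n(\varphi)-n^{-1/2}S_n(\varphi)-\langle h_\varphi,\Xi_n\rangle\big\|=o_P(1).
\end{equation}
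The map $f\mapsto(\langle h_\varphi,f\rangle)_{\varphi\in\cF}$ is continuous from $L^2(F^*)$ to $\ell^\infty(\cF)$, and $\Xi_n$ converges in law by the Hilbert space CLT. So the third process in \eqref{lin} is asymptotically tight. Hence $\sqrt n\,W_n$ is asymptotically tight if and only if $n^{-1/2}S_n$ is. The finite dimensional distributions of both converge by the multivariate CLT, those of $\sqrt n\,W_n$ to the Gaussian laws with covariance \eqref{cov}. The result follows from \cite[Theorem 1.5.4]{VW}.
\end{proof}

\begin{corollary}\label{sep}
Suppose in addition that $G\ge\theta>0$ $F$-a.e., as happens when $a_G<a_F$.
\begin{enumerate}
\item[(a)] The uniform CLT holds for $W_n$ if and only if $\cF$ is $F$-Donsker.
\item[(b)] Let $\cF$ be uniformly bounded, let $b_n$ be as in Theorem \ref{rates}, and let $\mathbb P_n$ be the empirical measure of an untruncated sample from $F$. Then $\|W_n\|=O_P(b_n/n)$ if and only if $\|\mathbb P_n-F\|=O_P(b_n/n)$.
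\end{enumerate}
\end{corollary}

\begin{proof}
As $A_n$ is subadditive, Lemma \ref{thin} gives $A_n\le\tilde A_n\le KA_n$ for $n\ge4$, with $K$ depending only on $\alpha$ and $\theta$. For (a), the $L^2(F)$ norm of $\bar\varphi_1-\bar\varphi_2$ is equivalent to $\|h_{\varphi_1}-h_{\varphi_2}\|_2$. Apply the comparison to the classes of differences in (F4), and use Theorem \ref{clt}. For (b), by (F1), (F3) and \eqref{split}, an i.i.d.\ sum over a bounded centred class is $O_P(b_n)$ exactly when $E\rho(\eps)=O(b_n)$. Now use Theorem \ref{rates}(a).
\end{proof}

\begin{remark}
With Ossiander's theorem, Corollary \ref{sep}(a) contains the uniform CLT of \cite{FZ}. Our argument does not use the lower bound on $G(1-F)$ up to the right endpoint of $F$ that is invoked there, which is not available for continuous $F$. Without any condition on the endpoints, Theorem \ref{clt} shows that a finite bracketing integral of $\{\bar\varphi\}$ in $L^2(dF/G)$ is sufficient.
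\end{remark}

Our last result concerns models with $\int dF/G=\infty$. The breakdown of the root-$n$ limit in such models was noticed in \cite{Wo}, and we claim no novelty for pointwise stable limits. Theorem \ref{rates} gives the limit law of the error over the whole line.

\begin{corollary}
Let $G$ be continuous and $F=G^\beta$ with $0<\beta<1$, so that $\alpha=\beta/(1+\beta)<1/2$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. Then, in law,
\[
n^\alpha\sup_y|F_n(y)-F(y)|\longrightarrow\sup_{t\ge0}\Big|\alpha\sum_{\Gamma_j\le t}\Gamma_j^{\alpha-1}-t^\alpha\Big|,
\]
and the limit is finite and positive a.s.
\end{corollary}

\begin{proof}
Here $F^*=G^{1+\beta}$, and the $U_i=F^*(Y_i)$ are uniform. For $0\le t\le n$ define the centred process
\[
Z_n(t)=\alpha\sum_{i\le n}(nU_i)^{\alpha-1}1\{nU_i\le t\}-t^\alpha .
\]
For $\varphi=1_{(-\infty,y]}$ and $t=nF^*(y)$ we have $n^{\alpha-1}S_n(\varphi)=Z_n(t)-(t/n)^\alpha Z_n(n)$.

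Let $\omega_{n\lambda}=\sup_{\lambda\le t\le n}|Z_n(t)-Z_n(\lambda)|$. Symmetrization and L\'evy's inequality give $E\omega_{n\lambda}^2\le K\int_\lambda^\infty t^{2\alpha-2}dt$. Doob's inequality gives the same bound for the Poisson sum. The points $nU_i$ in $[0,\lambda]$ converge in total variation to the Poisson points there. In particular $Z_n(n)=O_P(1)$. Finally, for the class of half-lines,
\[
\Big|n^{\alpha-1}\|S_n\|-\sup_{t\le\lambda}|Z_n(t)|\Big|\le2\omega_{n\lambda}+(\lambda/n)^\alpha|Z_n(n)|.
\]
Letting $n\to\infty$ and then $\lambda\to\infty$ shows that $n^{\alpha-1}\|S_n\|$ has the stated limit. Apply Theorem \ref{rates}(b) with $b_n=n^{1-\alpha}$.
\end{proof}

\section{Proofs}

Write $(X,D)$ for $(X_1,D_1)$. By \eqref{constr}, $X$ has essential infimum $0$ and
\begin{equation}\label{expmom}
Ee^X=\gamma/\alpha<\infty .
\end{equation}
This is the only moment we need, and it holds in every model. For $s\ge0$ put
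\begin{gather*}
R_n(s)=\#\{i\le n:X_i<s\le D_i\},\qquad N_n(s)=\#\{i\le n:D_i\le s\},\\
r(s)=P(X<s\le D)=e^{-s}p(s),\qquad p(s)=E[e^X1\{X<s\}].
\end{gather*}
The function $p$ is nondecreasing, $D$ has density $r$, and for $s>0$
\begin{equation}\label{tails}
0<P(X<s)\le p(s)\le1/\alpha,\qquad P(X\ge s)\le P(D\ge s)\le e^{-s}/\alpha .
\end{equation}
Let $\ell(k)=\log(k/(k-1))$ for $k\ge2$, and $\ell(0)=\ell(1)=0$. Then $k\ell(k)\le2$ and $|k\ell(k)-1|\le2/(k+1)$ for all $k\ge0$. With $\tau_n=\max_{i\le n}X_i$, define
\begin{equation}\label{defu}
\begin{gathered}
L_n(s)=\int_1^s\ell(R_n)\,dN_n-(s-1),\\
v_n=(e^{L_n}-1)1_{[0,\tau_n]},\qquad u_n=v_n\circ x .
\end{gathered}
\end{equation}
Here $\int_1^s$ means $\int_{(1,s]}$ if $s\ge1$ and $-\int_{(s,1]}$ if $s<1$.

\begin{lemma}\label{ident}
Almost surely, if $R_n(D_j)\ge2$ for all $j\le n$ with $D_j<\tau_n$, then $F_n$ is proportional to $\sum_{i\le n}e^{L_n(X_i)}G(Y_i)^{-1}\delta_{Y_i}$.
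\end{lemma}

\begin{proof}
Almost surely the $D_j$ are distinct and differ from all the $X_i$. Each observation located at $y$ receives the mass $w(y)=(1-F_n(y-))/(nC_n(y))$. Moreover $T_j\le y$ if and only if $D_j\ge x(y)$. So for consecutive distinct observed values $y<y'$,
\[
w(y')=w(y)\,\frac{\#\{j:Y_j\ge y',\ D_j\ge x(y)\}}{\#\{j:Y_j\ge y',\ D_j\ge x(y')\}} .
\]
If $x(y')=x(y)$, the fraction is $1$. Otherwise the conditions $Y_j\ge y'$, $X_j\le x(y')$ and $X_j<x(y)$ are equivalent, and the fraction is
\[
\frac{R_n(x(y))}{R_n(x(y')+)}=\prod_{x(y')<D_j<x(y)}\Big(1-\frac1{R_n(D_j)}\Big).
\]
In both cases it equals $\exp(-\int_{x(y')}^{x(y)}\ell(R_n)\,dN_n)$. Hence $w(y)$ is proportional to $\exp\{L_n(x(y))+x(y)\}$.
\end{proof}

\begin{lemma}\label{origin}
Almost surely, for all large $n$, $R_n(D_j)\ge2$ for every $j\le n$ with $D_j\le1$. For each $\delta\in(0,1)$, the total variation of $L_n$ on $[0,\delta]$ has upper limit at most $17\delta$ a.s.
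\end{lemma}

\begin{proof}
Let $d\ge2$ be a power of two. For $j\le2d$, let $B_j$ count the $i\le d$, $i\ne j$, with $X_i<D_j\le D_i$. Given $D_j=s$, it is binomial with mean at least $d\,r(s)/2$. By Chernoff's bound, the probability that some $j\le2d$ has $D_j\le1$ and $B_j\le d\,r(D_j)/4$ is at most
\[
\int_0^12d\,r(s)\,e^{-d\,r(s)/16}\,ds .
\]
The sum of the integrands over all powers of two is bounded uniformly in $s$, so the Borel--Cantelli lemma applies. For $d<n\le2d$ and $j\le n$ we have $R_n(D_j)\ge1+B_j$. Thus, eventually, $R_n(D_j)\ge\max\{2,nr(D_j)/8\}$ whenever $D_j\le1$. By the strong law,
\[
\int_0^\delta\ell(R_n)\,dN_n\le\frac{16}n\sum_{j\le n}\frac{1\{D_j\le\delta\}}{r(D_j)}\longrightarrow16\delta .
\]
The linear part of $L_n$ adds $\delta$.
\end{proof}

For fixed $\delta\in(0,1)$ let $I_0=[\delta,1)$ and $I_k=[k,k+1)$ for $k\ge1$. Put $z_{nk}=ne^{-k}$.

\begin{lemma}\label{blocks}
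Almost surely $ne^{-\tau_n}\to\infty$. There is a nonrandom $K_\delta$, depending on $F$, $G$ and $\delta$, such that almost surely, for all large $n$ and all integers $0\le k\le\tau_n$,
\[
R_n\ge z_{nk}/K_\delta\quad\text{and}\quad|L_n|\le K_\delta z_{nk}^{-1/3}\quad\text{on }I_k,
\]
and the total variation of $L_n$ on $I_k$ is at most $3$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{expmom}. Let $\Delta_{nk}$ be the supremum, over all intervals $J\subset[k,\infty)$, of
\[
\Big|\sum_{i\le n}\big(1_J(X_i)-P(X\in J)\big)\Big|+\Big|\sum_{i\le n}\big(1_J(D_i)-P(D\in J)\big)\Big| .
\]
It is a submartingale in $n$. Let $d$ be a power of two and $z=de^{-k}$. Apply Doob's inequality and symmetrization, and then L\'evy's and Khintchine's inequalities given the data. By \eqref{tails}, for $z\ge1$ this yields
\[
E\max_{n\le2d}\Delta_{nk}^{12}\le KE\big(\#\{i\le2d:D_i\ge k\}\big)^6\le Kz^6 .
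\]
Let $\Omega_{dk}$ be the event that $\tau_{2d}\ge k$ and $\max_{n\le2d}\Delta_{nk}>z^{2/3}$. Replacing one observation by an independent copy changes $\Delta_{nk}$ by at most $2$. A union bound over the index $j$ with $X_j\ge k$ therefore gives, for every $z>0$,
\begin{align*}
P(\Omega_{dk})&\le2d\,P(X\ge k)\,P\Big(\max_{n\le2d}\Delta_{nk}>z^{2/3}-2\Big)\\
&\le Ke^kP(X\ge k)\min(z,z^{-1}).
\end{align*}
Summing over $d$ and then over $k$ gives at most $KEe^X<\infty$. Hence almost surely, for all large $n$, $\Delta_{nk}\le z_{nk}^{2/3}$ for every $k\le\tau_n$. Note that $z_{nk}\ge ne^{-\tau_n}\to\infty$ for these $k$.

In the rest of this proof $K$ may depend on $\delta$. On the closure of $I_k$, the function $1/r(s)=e^s/p(s)$ lies between $e^k/K$ and $Ke^k$ and has variation at most $Ke^k$. Since $R_n(s)=\#\{D_i\ge s\}-\#\{X_i\ge s\}$, we have there $|R_n-nr|\le z_{nk}^{2/3}$. Consequently
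\[
R_n\ge z_{nk}/K,\qquad|\ell(R_n)-1/(nr)|\le Kz_{nk}^{-4/3}.
\]
Also $N_n$ has at most $Kz_{nk}$ jumps there. For $s<s'$ in the closure of $I_k$, integration by parts gives
\[
|L_n(s')-L_n(s)|\le Kz_{nk}^{-1/3}+\Big|\int_s^{s'}\frac{dN_n(t)-nr(t)\,dt}{nr(t)}\Big|\le Kz_{nk}^{-1/3}.
\]
As $L_n(1)=0$, summing a geometric series gives the bound on $|L_n|$. As $L_n(s)+s$ is nondecreasing, the variation of $L_n$ on $I_k$ is at most $2+Kz_{nk}^{-1/3}$, which is eventually at most $3$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{weights}}]
By Lemmas \ref{origin} and \ref{blocks}, the hypothesis of Lemma \ref{ident} holds for all large $n$. The same lemmas give $\limsup_n\sup_{[0,\tau_n]}|L_n|\le17\delta$ a.s.\ for each $\delta$. Hence
\begin{equation}\label{unif}
\sup_{[0,\tau_n]}|L_n|\to0\quad\text{a.s.},
\end{equation}
and so $\|u_n\|_\infty\le\|v_n\|_\infty\to0$. As $F_n$ has mass one, the normalizing constant satisfies
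\[
\kappa_n^{-1}=\frac1n\sum_{i\le n}(1+u_n(Y_i))\frac\alpha{G(Y_i)}\longrightarrow\int\frac\alpha G\,dF^*=1\quad\text{a.s.}\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{hilbert}}]
Use the filtration that contains all the $Y_i$ at time $0$ and reveals each $D_i$ when it occurs. The processes
\[
m_i(s)=1\{D_i\le s\}-\int_0^s1\{X_i<t\le D_i\}\,dt
\]
are orthogonal martingales. Their sum $m^{(n)}=\sum_{i\le n}m_i$ has predictable variation $\int_0^sR_n\,dt$, and $R_n$ is predictable. Put
\[
\chi_t(y)=1\{t\le x(y)\}-1\{t\le1\},\qquad a(t)=\|\chi_t\|_2^2=\|\chi_t\|_1 .
\]
Thus $a(t)=P(X<t)$ for $t\le1$ and $a(t)=P(X\ge t)$ for $t>1$. By \eqref{expmom} and \eqref{tails},
\begin{equation}\label{HS}
\int_0^\infty\frac{a(t)}{r(t)}\,dt\le e+\frac{Ee^X}{p(1)}<\infty .
\end{equation}
Define
\[
\xi_i(y)=\int_1^{x(y)}\frac{dm_i}{r}=\int_0^\infty\frac{\chi_t(y)}{r(t)}\,dm_i(t).
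\]
Then $E\|\xi_1\|_2^2=\int a/r\,dt<\infty$ and $E(\xi_1\mid Y_1)=0$. So $\langle h,\xi_1\rangle$ is uncorrelated with every square integrable function of $Y_1$. Fubini's theorem, justified by \eqref{HS}, gives for $h_1,h_2\in L^2(F^*)$
\[
E\langle h_1,\xi_1\rangle\langle h_2,\xi_1\rangle=\int_0^\infty\frac{\langle h_1,\chi_t\rangle\langle h_2,\chi_t\rangle}{r(t)}\,dt .
\]
With $v=\gamma e^{-t}$ we have $\langle h_\varphi,\chi_t\rangle=\Psi_\varphi(v)$ and $r(t)=vF\{G>v\}/\alpha$. This proves the covariance formula.

For the expansion, write $\sqrt n\,L_n\circ x-\Xi_n=\sqrt n\,(L_n'+L_n'')\circ x$, where
\[
L_n'(s)=\int_1^s\Big(\ell(R_n)-\frac1{nr}\Big)dm^{(n)},\qquad L_n''(s)=\int_1^s(R_n\ell(R_n)-1)\,dt .
\]
The martingale isometry gives $nE\|L_n'\circ x\|_2^2=\int a(t)\,Ef_n(t)\,dt$, where
\[
f_n=\frac{R_n}n\Big(n\ell(R_n)-\frac1r\Big)^2\le\frac{8n}{R_n+1}+\frac{R_n}{nr^2}.
\]
Since $R_n(t)$ is binomial $(n,r(t))$,
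\[
E\frac n{R_n+1}\le\frac1r,\qquad E\frac{n^2}{(R_n+1)^2}\le\frac2{r^2}.
\]
Hence $Ef_n\le9/r$. For fixed $t>0$, the variables $f_n(t)$ have bounded second moments and tend to zero a.s., so $Ef_n(t)\to0$. By \eqref{HS} and dominated convergence, $nE\|L_n'\circ x\|_2^2\to0$.

Next, $|R_n\ell(R_n)-1|\le2/(R_n+1)$ gives $nE\|L_n''\circ x\|_1\le2\int a/r\,dt$. By Lemma \ref{blocks}, almost surely for large $n$,
\[
\sup_{[0,\tau_n]}|L_n''|\le2\delta+2K_\delta\sum_{k\le\tau_n}z_{nk}^{-1}=2\delta+o(1).
\]
As $\delta$ is arbitrary, this supremum tends to zero. Together the two bounds give $n\|(L_n''1_{[0,\tau_n]})\circ x\|_2^2=o_P(1)$.

The sequence $\Xi_n$ is tight in $L^2(F^*)$, and compact subsets of this space are uniformly square integrable. Since $F^*\{x>\tau_n\}\to0$ a.s., we get $\|\Xi_n1\{x>\tau_n\}\|_2=o_P(1)$. Therefore
\[
\|\sqrt n\,(L_n1_{[0,\tau_n]})\circ x-\Xi_n\|_2=o_P(1).
\]
By \eqref{unif} and the inequality $|e^z-1-z|\le z^2$ for $|z|\le1$, we may replace $L_n1_{[0,\tau_n]}$ by $v_n$.
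\end{proof}

It remains to control $u_n$ as a multiplier. It depends on the sample, so we need a bound that holds for all multipliers at once. Write $\nu_n(f)=\sum_{i\le n}(f(Y_i)-\int f\,dF^*)$, and let $V(v)$ be the total variation of $v$ on $\R$.

\begin{lemma}\label{mult}
Let $\cG$ be a uniformly bounded class, $\sigma_n^2=E\rho(\eps)^2$, and $I$ a bounded interval. There are random variables $Z$ and $Z_I$ with
\[
EZ\le K\sigma_n,\qquad EZ_I\le K\sigma_n\sqrt{\log(2+nP(X\in I))},
\]
where $K$ is universal, and with the following property. For every bounded $v$ that vanishes outside $I$ and has finitely many monotone pieces,
\[
\sup_{g\in\cG}|\nu_n(g\cdot v\circ x)|\le\min\Big\{Z\,V(v),\ Z_I\sqrt{\|v\|_\infty V(v)}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $Z$ be the measurable cover of the supremum of $|\nu_n(g1\{x\in A\})|$ over $g\in\cG$ and intervals $A$. After the sample is ordered by the $X_i$, an interval selects a block of consecutive indices. Symmetrization and L\'evy's inequality give $EZ\le8\sigma_n$.

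Let $Z_I$ be the cover of the supremum of $j^{-1/2}|\nu_n(g1\{x\in A\})|$ over $g\in\cG$, $j\ge1$ and unions $A$ of $j$ subintervals of $I$. Condition on the data. Let $n_I=\#\{i:X_i\in I\}$ and $\hat\sigma^2=E_\eps\rho(\eps)^2$. Unions of $j$ subintervals select at most $(n_I+1)^{2j}$ index sets $J$. For each of them $E_\eps\rho(\eps1_J)^2\le\hat\sigma^2$, by contraction. By the sub-Gaussian inequality,
\[
P_\eps\Big(\sup_j\max_Jj^{-1/2}\rho(\eps1_J)>t\hat\sigma\Big)\le2\sum_{j\ge1}(n_I+1)^{2j}e^{-jt^2/K}.
\]
The conditional mean of this supremum is therefore at most $K\hat\sigma\sqrt{\log(2+n_I)}$. Symmetrization and the Cauchy--Schwarz and Jensen inequalities give the bound on $EZ_I$.

Now let $A_\lambda=\{v>\lambda\}$ for $\lambda>0$ and $A_\lambda=\{v<\lambda\}$ for $\lambda<0$. Then $v=\int\operatorname{sgn}(\lambda)1_{A_\lambda}\,d\lambda$. Let $j(\lambda)$ be the number of component intervals of $A_\lambda$. Each component accounts for two crossings of the level $\lambda$, so $\int j(\lambda)\,d\lambda\le V(v)/2$. Also $j(\lambda)=0$ for $|\lambda|\ge\|v\|_\infty$. By Fubini's theorem,
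\[
|\nu_n(g\cdot v\circ x)|\le\int\min\big\{Zj(\lambda),Z_I\sqrt{j(\lambda)}\big\}\,d\lambda .
\]
The Cauchy--Schwarz inequality gives $\int\sqrt{j(\lambda)}\,d\lambda\le\sqrt{\|v\|_\infty V(v)}$, and the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{key}}]
Let $\rho$ be the seminorm of $\cH$. By \eqref{split} and L\'evy's inequality,
\[
P(\rho(\eps1_J)>2q)\le4\pi_n(q)
\]
for every index set $J$ chosen measurably from the data. Taking for $J$ the first index at which $M_n$ is attained proves \eqref{max}.

Now let $\pi_n(q_n)\le\eta_0$. For $h\in\cH$ write $g=h1\{H\le2q_n\}$, and let $\cG_n$ be the class of these functions. Take $J=\{i:H(Y_i)\le2q_n\}$ above and apply (F3). The quantity $\sigma_n$ of the class $\cG_n$ then satisfies
\begin{equation}\label{sigma}
\sqrt n\sup_{g\in\cG_n}\|g\|_2\le\sigma_n\le Kq_n .
\end{equation}
For $h=h_\varphi$ we decompose
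\begin{equation}\label{three}
Q_n(\varphi)=\sum_{i\notin J}u_n(Y_i)h(Y_i)+\nu_n(u_ng)+n\langle u_n,g\rangle .
\end{equation}

\emph{The first term.} By \eqref{max}, $(1-F^*\{H>2q_n\})^n\ge1-4\eta_0$. So the number of indices outside $J$ has bounded mean. The first term is thus at most $\|u_n\|_\infty M_n\,O_P(1)=o_P(1)M_n$, uniformly in $h$.

\emph{The second term.} Fix $\delta\in(0,1)$ and $\lambda\ge1$. The function $v_n$ has finitely many monotone pieces, and
\[
v_n=v_n1_{[0,\delta)}+\sum_{0\le k\le\tau_n}v_n1_{I_k}.
\]
By Lemmas \ref{origin} and \ref{blocks} and by \eqref{unif}, almost surely for large $n$ we have $z_{nk}\ge\lambda$ for all $k\le\tau_n$, and
\[
V(v_n1_{[0,\delta)})\le18\delta,\qquad\|v_n1_{I_k}\|_\infty V(v_n1_{I_k})\le K_\delta z_{nk}^{-1/3}.
\]
Here and below $K_\delta$ may be enlarged. Apply Lemma \ref{mult} to $\cG_n$. With probability tending to one,
\[
\|\nu_n(u_ng)\|\le18\delta Z+K_\delta\sum_{k:\,z_{nk}\ge\lambda}z_{nk}^{-1/6}Z_{I_k}.
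\]
By \eqref{tails}, $nP(X\in I_k)\le z_{nk}/\alpha$, and the $z_{nk}$ form a geometric progression in $k$. So by \eqref{sigma} the right side has mean at most $(K\delta+K_\delta\lambda^{-1/7})q_n$, with $K$ universal. Choosing first $\delta$ small and then $\lambda$ large shows that $\|\nu_n(u_ng)\|=o_P(q_n)$.

\emph{The third term in case} (i). Split the integral according to whether $H\le\lambda$. By \eqref{sigma},
\[
n|\langle u_n,g\rangle|\le\lambda n\|u_n\|_2+Kq_n\|\sqrt n\,u_n1\{H>\lambda\}\|_2 .
\]
By Proposition \ref{hilbert}, the first summand is $O_P(\sqrt n)=o_P(q_n)$ for fixed $\lambda$. In the second we may replace $\sqrt n\,u_n$ by $\Xi_n$ at a cost $o_P(q_n)$. Since $H$ is finite,
\[
E\|\Xi_n1\{H>\lambda\}\|_2^2=E\|\xi_11\{H>\lambda\}\|_2^2\longrightarrow0\qquad(\lambda\to\infty).
\]
So the third term of \eqref{three} is $o_P(q_n)$ uniformly in $h$, which proves (i).

\emph{The third term in case} (ii). Letting $n\to\infty$ in \eqref{sigma} shows, by monotone convergence, that $\sup_{h\in\cH}\|h\|_2<\infty$. Moreover
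\[
|\sqrt n\langle u_n,g\rangle-\langle h,\Xi_n\rangle|\le\|h\|_2\big(\|\sqrt n\,u_n-\Xi_n\|_2+\|\Xi_n1\{H>2q_n\}\|_2\big).
\]
The right side is $o_P(1)$ uniformly in $h$, which proves (ii).
\end{proof}

\end{document}
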